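# A short proof that one extremal eigenvalue solves definite feasible QCQP with one constraint

Claude

*Autonomous unpublished manuscript*

**Abstract** Adachi and Nakatsukasa showed that the optimal Lagrange multiplier of a quadratic program with one quadratic constraint is determined by an extremal eigenvalue of a matrix pencil of order $2n+1$. Their assumptions are that the problem is strictly feasible and that the Lagrangian has a positive definite Hessian at a given nonnegative multiplier. We give a short, self-contained proof under the same assumptions, including the recovery of a global solution in the hard case. The main step is that a complex eigenvalue whose real part makes the Hessian positive definite produces a real stationary point on the constraint surface. The proof uses no simultaneous diagonalization, monotonicity of the secular function, or duality theorem.

**Keywords** QCQP · Generalized trust-region subproblem · Generalized eigenvalue problem · Hard case

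**Mathematics Subject Classification** 15A22 · 90C20 · 90C26

## 1 Introduction

We consider the quadratically constrained quadratic program (QCQP)

$$
\begin{aligned}
&\underset{x\in\mathbb R^n}{\text{minimize}} && f(x):=x^\top Ax+2a^\top x,\\
&\text{subject to} && g(x):=x^\top Bx+2b^\top x+\beta\le 0,
\end{aligned}\tag{1}
$$

with real data and symmetric, possibly indefinite, matrices $A$ and $B$. Following [2], we call (1) *definite feasible* if

$$
g(x_0)<0\ \text{ for some } x_0\in\mathbb R^n,\qquad A+\hat\lambda B\succ0\ \text{ for some }\hat\lambda\ge0. \tag{2}
$$

We assume (2) throughout, and fix $x_0$ and $\hat\lambda$.

The best known instance is the trust-region subproblem (TRS), whose feasible set is an ellipsoid. Its connection with an eigenvalue problem goes back to Forsythe and Golub [3] and Gander, Golub and von Matt [6]. Adachi, Iwata, Nakatsukasa and Takeda [1] developed it into an algorithm based on the rightmost eigenpair. Related methods treat cubic regularization [8], local-nonglobal minimizers of TRS [11] and source localization [7].

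The main result of Adachi and Nakatsukasa [2, Thms. 3–7 and Sect. 3.4] extends this to every definite feasible QCQP. Unless $\hat\lambda$ is already an optimal multiplier, one is obtained from the rightmost or the leftmost eigenvalue of an explicit pencil. That eigenvalue is real whenever the optimal multiplier is positive, although other eigenvalues may be complex.

The only proof we know in this generality is the original one. It takes from Moré [9] the existence of a multiplier and the monotonicity of the secular function. It then diagonalizes $A$ and $B$ simultaneously, separates four types of problem, and locates the real eigenvalues. Nonreal eigenvalues are excluded by expanding the imaginary part of the secular function term by term. The arguments for related problems in [1,7,11] also use such an expansion.

The contribution of this paper is a proof that replaces these steps by two lemmas.

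- We move the multiplier away from $\hat\lambda$ until the secular function vanishes, definiteness is lost, or the multiplier reaches zero. One inequality, followed by a limit, shows that the stopping point is an optimal multiplier (Lemma 1).
- No eigenvalue, real or complex, has its real part in the interval just traversed. This follows from one inner product (Lemma 2).

Since the interval is defined by stopping at the first such event, monotonicity is not needed. Real and nonreal eigenvalues are treated together, as are the two directions of travel. We also shorten the proof of the hard-case theorem [2, Thm. 8] to a few lines by writing down the solution of its linear system.

Several ingredients are borrowed. The pencil, its determinant, the extraction of the solution from an eigenvector and the hard-case linear system come from [2]. Following the curve of stationary points and adding a null vector at its end is the classical approach of [9,10], and bounding multipliers by comparison with a strictly feasible point is a standard device. Lemma 2 is a coordinate-free counterpart of the imaginary-part calculation in [1,2]. It can also be viewed as the classical comparison of two stationary points (cf. [3,5]), applied to a complex conjugate pair. Everything we use is proved below from elementary linear algebra and calculus.

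Section 2 sets up the optimality conditions and the pencil. Section 3 proves the main theorem and recovers the solution, and Sect. 4 matches our statements with those of [2].

*Notation.* We write $A_\lambda:=A+\lambda B$ and $a_\lambda:=a+\lambda b$. The null space of $X$ is $\mathcal N(X)$, and $X\succ0$ ($X\succeq0$) means that $X$ is positive definite (semidefinite). The transpose $^\top$ never includes conjugation, so the formula in (1) defines $g$ as a polynomial on $\mathbb C^n$.

## 2 Preliminaries: optimality conditions and the matrix pencil

We call $x\in\mathbb C^n$ *stationary for* $\lambda\in\mathbb C$ if $A_\lambda x+a_\lambda=0$. When $A_\lambda$ is nonsingular, the stationary point and the secular function are

$$
x(\lambda):=-A_\lambda^{-1}a_\lambda,\qquad \gamma(\lambda):=g(x(\lambda)).
$$

### 2.1 Optimal pairs

An *optimal pair* consists of an *optimal multiplier* $\lambda_*\ge0$ and a vector $x_*\in\mathbb R^n$ that satisfy Moré's conditions [9]

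$$
A_{\lambda_*}x_*+a_{\lambda_*}=0,\qquad A_{\lambda_*}\succeq0,\qquad g(x_*)\le0,\qquad \lambda_*g(x_*)=0. \tag{3}
$$

Such an $x_*$ is a global solution of (1), since every feasible $x$ satisfies

$$
f(x)\ \ge\ f(x)+\lambda_*g(x)\ =\ f(x_*)+(x-x_*)^\top A_{\lambda_*}(x-x_*). \tag{4}
$$

If $\gamma(\hat\lambda)=0$, then $(\hat\lambda,x(\hat\lambda))$ is an optimal pair and the problem is solved.

If $\gamma(\hat\lambda)\ne0$, there is at most one optimal multiplier. Indeed, suppose that $(\lambda',x')$ is a second optimal pair with $\lambda'>\lambda_*$. Then $g(x')=0$ and $f(x')=f(x_*)$, so (4) gives $A_{\lambda_*}(x'-x_*)=0$. The affine function $\lambda\mapsto A_\lambda x'+a_\lambda$ therefore vanishes at both $\lambda_*$ and $\lambda'$, hence everywhere. Thus $x'=x(\hat\lambda)$ and $\gamma(\hat\lambda)=0$.

### 2.2 The pencil and its determinant

The pencil introduced in [2] is

$$
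M(\lambda)=M_0+\lambda M_1:=
\begin{bmatrix}
\beta&b^\top&-a_\lambda^\top\\
b&B&-A_\lambda\\
-a_\lambda&-A_\lambda&O
\end{bmatrix}.
$$

Let $x$ be stationary for $\lambda$, where $A_\lambda$ may be singular. Add the second block column times $x$ to the first column, and perform the corresponding row operation. This gives

$$
\det M(\lambda)=\det
\begin{bmatrix}
g(x)&(Bx+b)^\top&0\\
Bx+b&B&-A_\lambda\\
0&-A_\lambda&O
\end{bmatrix}
=(-1)^n g(x)\,(\det A_\lambda)^2, \tag{5}
$$

where the last equality follows by interchanging the last two block columns.

## 3 Solving definite feasible QCQP by an extremal eigenvalue

In Sects. 3.1–3.3 we assume $\gamma(\hat\lambda)\neq0$ and set $\sigma:=\operatorname{sign}\gamma(\hat\lambda)\in\{1,-1\}$.

### 3.1 Locating the multiplier

We move from $\hat\lambda$ in the direction $\sigma$.

**Lemma 1** *There is an optimal pair $(\lambda_*,x_*)$ with $\lambda_*=\hat\lambda+\sigma r$ and $r\ge0$, such that*

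$$
A_{\hat\lambda+\sigma t}\succ0\quad\text{and}\quad\gamma(\hat\lambda+\sigma t)\ne0\qquad(0\le t<r).
$$

*Moreover, $r>0$ unless $\sigma=-1$ and $\hat\lambda=0$.*

*Proof* If $\sigma=-1$ and $\hat\lambda=0$, take the pair $(0,x(0))$. Otherwise let $\mathcal I$ be the largest open interval containing $\hat\lambda$ on which $A_\lambda\succ0$ and $\sigma\gamma(\lambda)>0$. Define

$$
\lambda_*:=\begin{cases}\sup\mathcal I&(\sigma=1),\\ \max\{0,\inf\mathcal I\}&(\sigma=-1),\end{cases}
\qquad r:=|\lambda_*-\hat\lambda|\in(0,\infty].
$$

It remains to show that $r$ is finite and to find $x_*$.

The quadratic $h:=f+\hat\lambda g$ is strictly convex, so it is bounded below and has bounded sublevel sets. For $\lambda=\hat\lambda+\sigma t$ with $0\le t<r$, the point $x(\lambda)$ minimizes $f+\lambda g=h+\sigma tg$. Hence

$$
h(x(\lambda))\ \le\ h(x(\lambda))+\sigma t\,\gamma(\lambda)\ \le\ h(x_0)+\sigma t\,g(x_0). \tag{6}
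$$

If $\sigma=1$, this bounds $t$ because $g(x_0)<0$. If $\sigma=-1$, then $t<\hat\lambda$. So $r<\infty$, and (6) now shows that $x(\lambda)$ stays bounded. Any limit point $w$ of $x(\lambda)$ as $t\nearrow r$ is stationary for $\lambda_*$, and by continuity $A_{\lambda_*}\succeq0$ and $\sigma g(w)\ge0$.

If $\lambda_*=0$, then $\sigma=-1$ and $(0,w)$ is an optimal pair. If $\lambda_*>0$, then $\lambda_*$ is an endpoint of $\mathcal I$, and we need a real stationary point with $g=0$. When $A_{\lambda_*}\succ0$ we can take $w$: if $g(w)=\gamma(\lambda_*)$ were nonzero, $\mathcal I$ could be extended. When $A_{\lambda_*}$ is singular, pick a nonzero $v\in\mathcal N(A_{\lambda_*})$. Then

$$
\sigma r\,v^\top Bv=v^\top(A_{\lambda_*}-A_{\hat\lambda})v=-v^\top A_{\hat\lambda}v<0.
$$

The function $s\mapsto\sigma g(w+sv)$ is thus nonnegative at $0$ and tends to $-\infty$. It has a real root $s$, and we take $x_*=w+sv$. □

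### 3.2 From complex eigenvalues to real zeros

The next lemma is the key step.

**Lemma 2** *Let $\lambda=p+\mathrm iq$ with $p,q\in\mathbb R$ and $A_p\succ0$. If $\det M(\lambda)=0$, then $\gamma(p)=0$.*

*Proof* The matrix $A_\lambda$ is nonsingular, since its Hermitian part is $A_p\succ0$. By (5), $g(x(\lambda))=0$. Write $x(\lambda)=u+\mathrm iv$ with $u,v\in\mathbb R^n$. The imaginary parts of the equations $A_\lambda x(\lambda)+a_\lambda=0$ and $g(x(\lambda))=0$ give

$$
A_pv+q(Bu+b)=0,\qquad v^\top(Bu+b)=0.
$$

Multiplying the first by $v^\top$ yields $v^\top A_pv=0$, so $v=0$. The real part of $A_\lambda u+a_\lambda=0$ now says that $u=x(p)$. Therefore $\gamma(p)=g(u)=0$. □

### 3.3 The multiplier as an extremal eigenvalue

Put $\hat M:=M(\hat\lambda)$, which is nonsingular by (5). We consider the eigenvalue problem

$$
(M_1+\xi\hat M)z=0,\qquad z\ne0. \tag{7}
$$

It has $2n+1$ finite eigenvalues, counted with multiplicity. One of them is $0$, because the first $n+1$ rows of $M_1$ vanish outside its last $n$ columns.

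**Theorem 1** (Adachi and Nakatsukasa [2]) *Suppose that (2) holds and $\gamma(\hat\lambda)\ne0$. Then (1) has a unique optimal multiplier $\lambda_*$, which is positive if $\gamma(\hat\lambda)>0$. Let $\xi$ be any eigenvalue of (7) with largest real part if $\gamma(\hat\lambda)>0$, or with smallest real part if $\gamma(\hat\lambda)<0$.*

1. *If $\lambda_*>0$, then $\xi$ is real, $\sigma\xi>0$, and $\lambda_*=\hat\lambda+\xi^{-1}$.*
2. *If $\lambda_*=0$, then $\xi=0$ or $\operatorname{Re}(\hat\lambda+\xi^{-1})\le0$.*

*Consequently $\lambda_*=\max\{0,\operatorname{Re}(\hat\lambda+\xi^{-1})\}$ if $\xi\neq0$, and $\lambda_*=0$ if $\xi=0$. The same conclusions hold if $\xi$ is chosen to be extremal among the real eigenvalues only.*

*Proof* Take $(\lambda_*,x_*)$ and $r$ from Lemma 1. The multiplier is unique by Sect. 2.1, and if $\sigma=1$ then $\lambda_*=\hat\lambda+r>0$.

Let $\zeta\neq0$ be an eigenvalue of (7). Since $M_1+\zeta\hat M=\zeta M(\hat\lambda+\zeta^{-1})$, Lemmas 1 and 2 show that $\sigma\operatorname{Re}\zeta^{-1}\notin[0,r)$. The real parts of $\zeta$ and $\zeta^{-1}$ have the same sign, so

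$$
\sigma\operatorname{Re}\zeta\ge0\quad\Longrightarrow\quad\sigma\operatorname{Re}\zeta^{-1}\ge r. \tag{8}
$$

Suppose $\lambda_*>0$. Then $r>0$ and $g(x_*)=0$, so $\det M(\lambda_*)=0$ by (5). Hence $\sigma/r$ is a real eigenvalue of (7), and

$$
\frac1r\ \le\ \sigma\operatorname{Re}\xi\ \le\ |\xi|\ \le\ \frac1r. \tag{9}
$$

Here the first inequality is the extremality of $\xi$, and the last follows from (8). Equality holds throughout, so $\xi=\sigma/r$. This is the first claim.

Suppose $\lambda_*=0$. Then $\sigma=-1$ and $r=\hat\lambda$. Since $0$ is an eigenvalue, $\operatorname{Re}\xi\le0$. If $\xi\ne0$, then (8) reads $\operatorname{Re}(\hat\lambda+\xi^{-1})\le0$, which is the second claim.

We compared $\xi$ only with the real eigenvalues $\sigma/r$ and $0$, so the final assertion follows as well. □

### 3.4 Recovering a global solution

#### 3.4.1 The nonsingular case

If $\lambda_*=0$ and $A$ is nonsingular, then (3) gives $x_*=-A^{-1}a$. For a positive multiplier, the solution can be read from the eigenvector.

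**Proposition 1** *In the setting of Theorem 1, let $\lambda_*>0$, and let $z=[\theta\ \ y_1^\top\ \ y_2^\top]^\top$ be a real eigenvector of (7) for $\xi$, with $y_1,y_2\in\mathbb R^n$. If $\theta\neq0$, then $y_1/\theta$ is a global solution of (1). If $A_{\lambda_*}$ is nonsingular, then $\theta\ne0$.*

*Proof* The last two block rows of $M(\lambda_*)z=0$ are

$$
A_{\lambda_*}y_2=By_1+\theta b,\qquad A_{\lambda_*}y_1+\theta a_{\lambda_*}=0.
$$

If $A_{\lambda_*}$ is nonsingular, then $\theta=0$ would force $y_1=0$ and then $y_2=0$, which is impossible. Whenever $\theta\ne0$, scale $z$ so that $\theta=1$. Then $y_1$ is stationary for $\lambda_*$, and

$$
0=z^\top M(\lambda_*)z=g(y_1)-2y_2^\top(A_{\lambda_*}y_1+a_{\lambda_*})=g(y_1).
$$

So $(\lambda_*,y_1)$ satisfies (3). □

#### 3.4.2 The hard case

When $A_{\lambda_*}$ is singular, the method of [2], which builds on [1,4], solves a modified linear system.

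**Theorem 2** (Adachi and Nakatsukasa [2, Thm. 8 and Sect. 3.4.2]) *Suppose that (2) holds and that $\lambda_*$ is an optimal multiplier with $A_{\lambda_*}$ singular. Let the columns of $V$ be a real basis of $\mathcal N(A_{\lambda_*})$, let $\alpha>0$, and set*

$$
\tilde A:=A_{\lambda_*}+\alpha BVV^\top B,\qquad \tilde a:=a_{\lambda_*}+\alpha BVV^\top b.
$$

1. *The matrix $\tilde A$ is positive definite.*
2. *The vector $w_*:=-\tilde A^{-1}\tilde a$ is stationary for $\lambda_*$ and satisfies $V^\top(Bw_*+b)=0$.*
3. *For each nonzero real $v\in\mathcal N(A_{\lambda_*})$, the number $t:=\sqrt{-g(w_*)/(v^\top Bv)}$ is real, and $w_*\pm tv$ are global solutions of (1). If $\lambda_*=0$, so is $w_*$.*

*Proof* Put $\tau:=\lambda_*-\hat\lambda$. From $A_{\lambda_*}V=O$ we get

$$
\tau\,V^\top BV=-V^\top A_{\hat\lambda}V\prec0, \tag{10}
$$

so $\tau\neq0$ and $V^\top BV$ is nonsingular.

Both terms of $\tilde A$ are positive semidefinite. If $x^\top\tilde Ax=0$, then $x=Vc$ for some $c$ and $V^\top BVc=0$, so $x=0$. This proves the first claim.

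Let $(\lambda_*,x_*)$ be an optimal pair, and define

$$
w:=x_*-V(V^\top BV)^{-1}V^\top(Bx_*+b).
$$

Then $w$ is stationary for $\lambda_*$ and $V^\top(Bw+b)=0$. Hence

$$
\tilde Aw+\tilde a=(A_{\lambda_*}w+a_{\lambda_*})+\alpha BVV^\top(Bw+b)=0.
$$

Thus $w=w_*$, which proves the second claim.

It follows that $g(w_*+v)=g(w_*)+v^\top Bv$ for all $v\in\mathcal N(A_{\lambda_*})$. Taking $v=x_*-w_*$ and using (10) and (3), we obtain

$$
\tau g(w_*)\ \ge\ \tau g(x_*)\ =\ -\hat\lambda g(x_*)\ \ge\ 0.
$$

For nonzero $v\in\mathcal N(A_{\lambda_*})$ we have $\tau v^\top Bv<0$ by (10). So $t$ is real and $g(w_*\pm tv)=0$, and the pairs $(\lambda_*,w_*\pm tv)$ satisfy (3). If $\lambda_*=0$, then $\tau<0$, so $g(w_*)\le0$ and $(0,w_*)$ satisfies (3) too. □

## 4 Conclusion and discussion

We have proved the eigenvalue characterization of the optimal multiplier, and the recovery of a global solution, under the assumptions of [2]. The individual statements there correspond to ours as follows.

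- Theorem 3 of [2] is the identity (5), applied to $x(\lambda)$ and to $x_*$.
- Theorems 4 and 6 of [2] are Theorem 1 for real eigenvalues, with $\sigma=1$ and $\sigma=-1$ respectively. Theorem 5 of [2] is the first claim of Theorem 1 with $\sigma=1$.
- Theorem 7 of [2] concerns, for $\sigma=-1$, a nonreal eigenvalue $\zeta$ lying at least as far left as every real eigenvalue. By Theorem 1 this forces $\lambda_*=0$, and (8) gives $\operatorname{Re}(\hat\lambda+\zeta^{-1})\le0$.

In [2] the outcome $\lambda_*=0$ is labelled "case (d)". This means that the interval $D=\{\lambda\ge0: A_\lambda\succ0\}$ has infimum $0$ and that $\gamma<0$ on $D$. If $\lambda_*=0$ and $\gamma(\hat\lambda)<0$, then $A\succeq0$ gives $\inf D=0$. Every zero of $\gamma$ in $D$ is an optimal multiplier, so by uniqueness the label applies unless $A\succ0$ and $\gamma(0)=0$. In that borderline situation $-1/\hat\lambda$ is an eigenvalue of (7), and (9) shows that it is the only leftmost one. The value $\lambda_*=0$ given in [2, Thm. 6] is then still correct, and the hypothesis of [2, Thm. 7] cannot occur.

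We have not treated the separate classification of problems that are not definite feasible [2, Sect. 5]. Our argument needs definiteness, both to obtain boundedness from (6) and to conclude $v=0$ in Lemma 2.
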